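# Temporal Autocorrelation-Based Beamforming When Every Cortical Voxel Is Active

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal autocorrelation-based beamformer (TAB) was designed to resist voxel-specific noise in magnetoencephalography, but its theory covers only finitely many active voxels. We ask what it estimates when every point of the cortex is active. We assume spatially uncorrelated activity on a smooth closed cortical surface of arbitrary shape, a spherically symmetric conductor, and $n$ radial magnetometers placed at random on a second closed surface. We prove that the minimum variance filter isolates its target voxel, in mean over the cortex. For a positive definite source covariance its mean leakage is $O\{(\log n)^{-1+\epsilon}\}$, and the exponent $-1$ cannot be improved. It follows that, for Gaussian short-memory data with many more time instants than sensors, the TAB map is consistent in mean, whatever the continuous profile of the noise level. In the positive definite case we also show that the noise-normalized power index has the same leading averaged growth at every cortical voxel, and that silent voxels enclosed by the cortex inherit its autocorrelations. The main tool is a localization estimate for reproducing kernels of harmonic functions in three dimensions.

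*Some key words:* MEG neuroimaging; Beamforming; Voxel-specific noise; Signal leakage; Nevai condition.

## 1 Introduction

Magnetoencephalography (MEG) records the magnetic field of neuronal currents at sensors outside the head. A minimum variance beamformer estimates the time-course at a voxel by the linear combination of sensors that has unit gain there and the least variance. Synthetic aperture magnetometry (SAM) maps the noise-normalized power of this output. Zhang and Su (2015) observed that noise generated at the voxels themselves can blur such maps. They proposed mapping the Ljung–Box statistic of the output instead, and called the method TAB.

Their model allows noise at every voxel. Their theorems, however, involve a fixed number of active voxels with separated lead fields. The related theory of Zhang et al. (2014) and Zhang and Liu (2015) also treats discrete sources. With enough sensors the filter can then cancel each competing source. Once the whole cortex is active, it cannot cancel them all. Distributed background activity is a standard model (de Munck et al., 1992), and its effect on beamformers is discussed by Sekihara and Nagarajan (2008). We have found no consistency theorem for a beamformer in this setting. This leads to our question: *if every cortical voxel is active, does the TAB at a voxel still measure the autocorrelation of that voxel?*

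There are two reasons for doubt. Firstly, only of order $(\log n)^2$ field patterns rise above the sensor noise, so most of the array is redundant. Secondly, the cortex is folded. A filter aimed at one bank of a sulcus might keep a fixed share of the other bank, or of a distant region, however many sensors are added.

We show that this does not happen, except on a set of voxels whose area tends to zero. The setting is the one in the abstract, and the precise conditions are (A1)–(A3) in the Appendix. Theorem 1 shows that the variance of the filter output comes from a shrinking neighbourhood of the target. It allows cortically constrained dipoles as well as free ones, and requires no convexity or symmetry of the two surfaces. Theorem 2 deduces consistency of the TAB map computed from unthresholded sample covariances. For positive definite source covariance, Proposition 2 shows that SAM at a fixed orientation grows like $\frac12\sigma_0^2\log n$ in an averaged sense, where $\sigma_0^2$ is the sensor noise variance. This leading term does not involve the activity. In the same case, Proposition 3 shows that TAB can report activity at silent voxels beneath the cortex.

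The closest mathematical work concerns Christoffel functions. Concentration of a squared reproducing kernel near its base point is called the Nevai condition. For orthogonal polynomials it is studied through the Christoffel–Darboux formula, and it can fail on sets of positive length (Breuer et al., 2010). Finski (2025) proves localization for Bergman kernels of holomorphic sections. Beamformer power is a regularized Christoffel function in the sense of Pauwels et al. (2018). They treat translation invariant kernels and densities on $\mathbb R^d$, under a localization assumption which they verify for kernels of Sobolev type.

None of these results covers MEG. Its kernel is analytic, its sources lie on a surface, and its filters correspond to harmonic functions, which are not preserved by multiplication by a coordinate. We replace multiplication by the generators of translations, rotations and dilations. These preserve harmonic functions and act as almost normal operators on both surfaces. Position can then be recovered from their symbols.

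Section 2 sets out the model, Section 3 evaluates an example and Section 4 concludes. The results are stated in the Appendix and proved in the Supplementary material that follows it.

## 2 Methodology

### 2.1 A model with activity at every voxel

Put the origin at the centre of the conductor. The cortex is the boundary $S$ of a region $D$, and the sensors $a_1,\dots,a_n$ lie on the boundary $\Gamma$ of a region $\Omega$. For example, $\Gamma$ may enclose the head, or it may be the whole surface of a solid helmet, inner and outer faces included. In suitable units, row $i$ of the $n\times3$ lead field matrix $l(y)$ is (Sarvas, 1987)

$$
\frac{(a_i\times y)^\top}{|a_i|\,|a_i-y|^3}=-\frac1{|a_i|}\Big(y\times\nabla_y\frac1{|a_i-y|}\Big)^{\top}.
$$

The data $\mathbf Y(t)$ form a centred stationary process with autocovariances

$$
\mathbf C(\ell)=\int_S\rho_\ell(y)\,l(y)W(y)l(y)^\top dy+\sigma_0^2I_n\,1\{\ell=0\},\qquad \mathbf C=\mathbf C(0). \tag{2.1}
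$$

Here $W(y)$ is the positive semidefinite $3\times3$ covariance density of the activity at $y$, voxel-specific noise included. Its autocorrelation at lag $\ell$ is $\rho_\ell(y)$, with $\rho_0=1$. This is the continuum form of equation (2.3) of Zhang and Su (2015), in which $W$ has rank one. A voxel carrying only white noise has $\rho_\ell=0$ for $\ell\ge1$.

Radial dipoles are silent. We therefore call a unit vector $\eta$ *admissible* at $r\in S$, and write $\eta\in\mathcal O(r)$, if it lies in the range of $W(r)$ and $r\times\eta\ne0$.

### 2.2 Neuronal activity indices

For $\mathbf x=l(r)\eta$, let

$$
G_n(r,\eta)=\mathbf x^\top\mathbf C^{-1}\mathbf x,\qquad \mathbf w=\frac{\mathbf C^{-1}\mathbf x}{G_n},\qquad \mathrm{SAM}_n(r,\eta)=\frac{\mathbf w^\top\mathbf C\mathbf w}{\mathbf w^\top\mathbf w}.
$$

The output has power $1/G_n$ and autocorrelations $\rho^B_\ell(r,\eta)=\mathbf w^\top\mathbf C(\ell)\mathbf w/\mathbf w^\top\mathbf C\mathbf w$. Let $\hat\rho_\ell$ be the same quantity computed, filter included, from

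$$
\hat{\mathbf C}(\ell)=J^{-1}\sum_{t=1}^{J-\ell}\mathbf Y(t)\mathbf Y(t+\ell)^\top-\bar{\mathbf Y}\bar{\mathbf Y}^\top .
$$

For a fixed number $J_0$ of lags, the index and its target are

$$
\mathrm{TAB}(r,\eta)=J(J+2)\sum_{\ell=1}^{J_0}\frac{\hat\rho_\ell(r,\eta)^2}{J-\ell},\qquad
\mathrm{LT}(r)=J(J+2)\sum_{\ell=1}^{J_0}\frac{\rho_\ell(r)^2}{J-\ell}.
$$

### 2.3 Measuring leakage

The share of the output variance that comes from $dy$ is

$$
\pi_{r,\eta}(dy)=\frac{|W(y)^{1/2}l(y)^\top\mathbf w|^2}{\mathbf w^\top\mathbf C\mathbf w}\,dy .
$$

By (2.1),

$$
\pi_{r,\eta}(S)=1-\frac{\sigma_0^2}{\mathrm{SAM}_n(r,\eta)},\qquad \rho^B_\ell(r,\eta)=\int_S\rho_\ell\,d\pi_{r,\eta}\quad(\ell\ge1). \tag{2.2}
$$

We define the *leakage* at $r$ as the share due to sensor noise plus a spread of the kind introduced by Backus and Gilbert (1968):

$$
\mathrm{Lk}_n(r)=\sup_{\eta\in\mathcal O(r)}\Big\{\frac{\sigma_0^2}{\mathrm{SAM}_n(r,\eta)}+\int_S|y-r|^2\,\pi_{r,\eta}(dy)\Big\}.
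$$

Throughout, $\lambda=\sigma_0^2/n$ and $L=\log(1/\lambda)$, so that $L\sim\log n$.

## 3 Numerical results

We evaluate one case in closed form; no simulations or data are used. Let $S$ and $\Gamma$ be spheres about the origin with radii $qR$ and $R$, and let $W=\gamma I_3$. Take known covariances and replace the sensors by a uniform continuum. The signal covariance is then diagonal in spherical harmonics. In degree $m\ge1$, the ratio of its eigenvalue to the sensor noise is

$$
z_m=s\{1-(2m+1)^{-2}\}q^{2m},\qquad s=\pi\gamma nq^2/(\sigma_0^2R^2).
$$

Put $p_m=z_m/(1+z_m)$. By symmetry,

$$
\frac{\sigma_0^2}{\mathrm{SAM}}=\frac{\sum_m(2m+1)p_m(1-p_m)}{\sum_m(2m+1)p_m}.
$$

If the autocorrelations are constant over $S$ and not all zero, (2.2) gives $\mathrm{TAB}/\mathrm{LT}=(1-\sigma_0^2/\mathrm{SAM})^2$. For $q^2=1/2$ the values are as follows.

| $s$ | Resolved patterns $\sum(2m+1)p_m$ | $\mathrm{SAM}/\sigma_0^2$ | $\mathrm{TAB}/\mathrm{LT}$ |
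|---|---|---|---|
| $2^{10}$ | 116 | 3.8 | 0.55 |
| $2^{20}$ | 426 | 7.2 | 0.74 |
| $2^{30}$ | 936 | 10.6 | 0.82 |

Each thousandfold increase in source power, or in the number of sensors, adds only about $3.4$ to $\mathrm{SAM}/\sigma_0^2$. The TAB approaches its target, but slowly.

## 4 Discussion and conclusion

Consistency of the TAB does not require the activity to be sparse. Identity (2.2) also shows how the two indices are related. SAM measures how little sensor noise passes through the filter, and the same quantity controls the attenuation of TAB. Under distributed activity SAM therefore diverges over most of the cortex, while TAB converges to the local index. This supports the motivation of Zhang and Su (2015), although logarithmic rates replace their polynomial ones.

The results have several limitations. Convergence is in mean over the cortex and is not claimed at every voxel. The constants depend on the geometry and may be large. Sources are uncorrelated, and the components at one voxel share their autocorrelations. The proof uses a closed sensor surface, so it does not cover a single open layer of sensors. Covariance thresholding is not treated. Finally, we do not know whether the exponent in Theorem 2 is sharp.

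## Appendix: Theoretical analysis

We use the following conditions, with $\sigma_0^2>0$ fixed.

**(A1)** $D$ and $\Omega$ are open sets with disjoint closures, and $D$ is bounded. Their boundaries $S$ and $\Gamma$ are nonempty, compact and $C^\infty$, may be disconnected, and avoid the origin. The set $\mathbb R^3\setminus(\bar D\cup\bar\Omega)$ is connected. The sensors $a_1,a_2,\dots$ are independent draws from a smooth positive density $p$ on $\Gamma$, and (2.1) holds given the sensors.

**(A2)** $W$ and $\rho_1,\dots,\rho_{J_0}$ are continuous on $S$, and $\mathcal O(r)$ is nonempty for almost every $r$.

We write $W>0$ if $W(y)$ is positive definite for every $y\in S$. Almost sure statements refer to the sensor positions.

### Beamforming with known sensor autocovariances

**Proposition 1** *Assume (A1) and (A2). Almost surely, for all large $n$, all $r\in S$ and all $\eta$,*

$$G_n(r,\eta)\ge cL^2|r\times\eta|^2 .$$

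*If $W>0$, then also $G_n(r,\eta)\le CL^2|r\times\eta|^2$.*

**Remark 1** Add one autocorrelated non-radial dipole of variance $\gamma$ at $r\in S$ to a temporally white background with $W>0$. By the Sherman–Morrison formula, the population ratio $\mathrm{TAB}/\mathrm{LT}$ at the dipole is $\{1+1/(\gamma G_n)\}^{-2}$, where $G_n$ refers to the background. The bias thus has exact order $(\log n)^{-2}$. Without the background it has order $1/n$ (Zhang and Su, 2015, Proposition 1).

**Theorem 1** *Under (A1) and (A2), $\int_S\mathrm{Lk}_n(r)\,dr\to0$ almost surely. If $W>0$, then almost surely, for every $\epsilon>0$,*

$$\int_S\mathrm{Lk}_n(r)\,dr=O\{(\log n)^{-1+\epsilon}\}.$$

**Proposition 2** *Assume (A1), (A2) and $W>0$. Almost surely there is an $n_0$ such that, uniformly in $r\in S$ and $\eta\in\mathcal O(r)$,*

$$\sum_{n=n_0}^{n_1}\frac{\sigma_0^2}{n\,\mathrm{SAM}_n(r,\eta)}=2\log\log n_1+O(1)\qquad(n_1\to\infty).$$

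**Remark 2** This is the sum that $\mathrm{SAM}_n=\frac12\sigma_0^2\log n$ would give. The activity enters only through the bounded term. It also follows that $\limsup_n(\log n)\int_S\mathrm{Lk}_n\ge2\,\mathrm{area}(S)$, so the exponent $-1$ in Theorem 1 cannot be improved.

**Proposition 3** *Assume (A1), (A2) and $W>0$. Fix $r\in D$ and $\eta$ with $r\times\eta\neq0$. Almost surely, $\pi_{r,\eta}$ converges in total variation to a probability measure on $S$ that does not depend on $\Gamma$, $p$ or $\sigma_0^2$.*

**Remark 3** In model (2.1) such a voxel is silent. Yet if $\rho_\ell$ is constant on $S$, then $\rho^B_\ell(r,\eta)$ converges to that constant. Adding sensors does not remove this artefact.

### Beamforming with estimated sensor autocovariances

**(A3)** Given the sensors, $\mathbf Y$ is Gaussian, and $\sup_{y\in S}\sum_{\ell\ge0}|\rho_\ell(y)|<\infty$.

**Theorem 2** *Assume (A1)–(A3), and let $n\to\infty$ and $J/n\to\infty$. Then*

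$$
\int_S\ \sup_{\eta\in\mathcal O(r)}\frac{|\mathrm{TAB}(r,\eta)-\mathrm{LT}(r)|}{J}\,dr\to0
$$

*in probability. If $W>0$ and $\rho_1,\dots,\rho_{J_0}$ are Lipschitz, the integral is $O_p\{(\log n)^{-1/2+\epsilon}+\sqrt{n/J}\}$ for every $\epsilon>0$.*

When $W>0$, the supremum covers any data-driven non-radial orientation, including the one that maximizes SAM. When $W$ has rank one, the theorem concerns the true orientation.

## Supplementary material

### S1 Notation and standard facts

Let $\Theta=(1-\Delta)^{1/2}$ on $S$, on $\Gamma$ or on $M=S\cup\Gamma$, where $\Delta$ is the Laplace–Beltrami operator. It has orthonormal eigenfunctions $\varphi_k$ and eigenvalues $\theta_k\asymp\sqrt k$. We write $\|\cdot\|$ for the $L^2$ or operator norm, and put $\|f\|_s=\|\Theta^sf\|$. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{HS}$ and $\|\cdot\|_{\rm tr}$.

An operator *of order $m$* is a classical pseudodifferential operator, and *symbol* means principal symbol. Harmonic functions on unbounded regions are required to vanish at infinity. We take $L\ge1$. Constants never depend on $n$ or $\lambda$.

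We use four standard facts.

**(F1)** On a smooth compact boundary in $\mathbb R^3$, the single layer operator $f\mapsto\int f(a)|a-\cdot|^{-1}da$ is invertible and elliptic of order $-1$. The Dirichlet-to-Neumann map of either side has order $1$ and symbol $|\xi|$, and it varies smoothly with the surface (Taylor, 2011, Chapter 7). Hence, for $u$ harmonic on the side with outward normal $\nu$, the map from the boundary values of $u$ to those of $\nabla u$ has order $1$ and symbol

$$\zeta=i\xi+|\xi|\nu .$$

**(F2)** Let $U$ be open and connected, and let it contain a compact set $K$ and a closed ball $K_0$. There are a compact $K'\subset U$ and $\alpha\in(0,1)$ such that $\sup_K|u|\le C(\sup_{K_0}|u|)^\alpha(\sup_{K'}|u|)^{1-\alpha}$ for all harmonic $u$ on $U$ (Alessandrini et al., 2009).

**(F3)** If $Z$ has order $0$ and symbol $z$, then, uniformly in $r$ (Hörmander, 1985, Section 29.1),

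$$\tau^{-2}\sum_{\theta_k\le\tau}|Z\varphi_k(r)|^2\to(2\pi)^{-2}\int_{|\xi|\le1}|z(r,\xi)|^2d\xi\qquad(\tau\to\infty).$$

**(F4)** On a compact surface, $\sup|f|^2\le C\|f\|\,\|f\|_2$ (Agmon's inequality).

We first replace the sensors by a continuum. Put $g(a)=p(a)^{1/2}/|a|$. For $w\in L^2(\Gamma)$ define

$$
u_w(y)=\int_\Gamma\frac{g(a)w(a)}{|a-y|}\,da,\qquad Aw=\Theta(u_w|_S).
$$

Then $A^*f=g\,v_f|_\Gamma$, where $v_f$ is the single layer potential of $\Theta f$ on $S$.

Let $\mathcal Gf$ be the boundary gradient of the harmonic extension of $\Theta^{-1}f$ to $D$. The operator $\mathcal G$ has order $0$ and symbol $\zeta/|\xi|$. Define

$$
\mathsf m(y)v=-W(y)^{1/2}(y\times v),\qquad B=\mathsf m\,\mathcal G,\qquad F=BA .
$$

By (A2), $\mathsf m\neq0$ almost everywhere. Finally, put

$$
P=A(A^*A+\lambda)^{-1}A^*,\qquad \|w\|_A^2=\|Aw\|^2+\lambda\|w\|^2,
$$

and define $P_F$ and $\|w\|_F$ in the same way from $F$.

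### S2 Frequency bounds

The first lemma uses the logarithmic convexity method of Agmon and Nirenberg (1967).

**Lemma 1** *Let $k\ge1$ be an integer.*

*(a) Let $u$ be harmonic and bounded by $K$ on a fixed neighbourhood of $\bar D$, or of $\bar\Omega$. Then, on the corresponding boundary, $\|u\|_{s+k}\le C_{s,k}L^k(\|u\|_s+\lambda K)$.*

*(b) For $Z=A$ and $Z=A^*$, $\ \|f\|_{-k}\le C_kL^{-k}(\|f\|+\lambda^{-1/2}\|Zf\|)$.*

*Proof.* Write $\omega_s(f)=\|f\|_{s+1/2}^2/\|f\|_s^2\ge1$. Let $u\ne0$ be harmonic in a region with smooth compact boundary, and smooth up to that boundary. For $0\le t\le t_0$, with $t_0$ small, let $u_t$ be its restriction to the inner parallel surface at distance $t$, pulled back along normals.

By (F1), $v=\Theta^su_t$ solves $v'=-(\Theta_t+R_t)v$. Here $R_t$ is uniformly bounded, and $\Theta_t$ is a smooth self-adjoint family of order $1$ with $c\Theta\le\Theta_t\le C\Theta$ and $\pm\Theta_t'\le C\Theta$. Put $\omega=\langle\Theta_tv,v\rangle/\|v\|^2$. Then $(\log\|v\|)'=-\omega+O(1)$, and

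$$
\|v\|^2\omega'=\langle\Theta_t'v,v\rangle-2\|(\Theta_t-\omega)v\|^2-2\,\mathrm{Re}\langle(\Theta_t-\omega)v,R_tv\rangle\le C\omega\|v\|^2 .
$$

Hence $c\,\omega(t_0)\le\omega(t)\le C\omega(0)$. Integrating in $t$ gives

$$
c\,\omega_s(u_{t_0})-C\le\log\frac{\|u_0\|_s}{\|u_{t_0}\|_s}\le C\omega_s(u_0). \tag{S.1}
$$

(a) Apply the left inequality to a slightly enlarged region whose parallel surface at distance $t_0$ is the given boundary. Interior estimates give $\|u_0\|_s\le CK$. Therefore

$$
\|u\|_{s+1/2}^2\le C\|u\|_s^2\{1+L+\log^+(\lambda K/\|u\|_s)\}\le CL(\|u\|_s^2+\lambda^2K^2).
$$

Iterate this $2k$ times.

(b) By density we may take $f$ smooth. Let $Z=A$ and $u=u_f$. The region $U=\mathbb R^3\setminus\bar\Omega$ is connected by (A1). By (F1), $\|u|_\Gamma\|_{s+1}\asymp\|f\|_s$ for every $s$. The right inequality of (S.1) then gives

$$\|u_{t_0}\|_{s+1}\ge e^{-C\omega_s(f)}\|f\|_s .$$

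We have $|u|\le C\|f\|_s$ on compact subsets of $U$, and $|u|\le C\|Af\|$ on a closed ball in $D$. By (F2) and interior estimates, $\|u_{t_0}\|_{s+1}\le C\|Af\|^\alpha\|f\|_s^{1-\alpha}$. Thus $\|f\|_s\le e^{C\omega_s(f)}\|Af\|$.

Separating the cases $C\omega_s(f)\le L/4$ and $C\omega_s(f)>L/4$, we obtain

$$
\|f\|_s\le CL^{-1/2}\|f\|_{s+1/2}+\lambda^{-1/4}\|Af\| .
$$

Iterate from $s=-k$, and use $\lambda^{-1/4}\le C_kL^{-k}\lambda^{-1/2}$. For $A^*$, use $v_f$ and exchange the roles of $D$ and $\Omega$. ∎

Letting $\lambda\to0$ in (b) shows that $A^*$ is injective, so $A$ has dense range.

In $L^2(M)=L^2(S)\oplus L^2(\Gamma)$, let $\Pi$ be the orthogonal projection onto the graph $\{(Aw,\sqrt\lambda\,w)\}$. The orthogonal complement of the graph is $\{(-\sqrt\lambda f,A^*f)\}$, and $1_S\Pi1_S=P$. Since $A$ is smoothing, so is $T=\Pi-1_\Gamma$. Now

$$
T=1_S\Pi-1_\Gamma(1-\Pi),\qquad \Pi-1_S=1_\Gamma\Pi-1_S(1-\Pi).
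$$

Apply Lemma 1(a), for $u_w$ and $v_f$, to the two terms of the first identity. Apply Lemma 1(b) to the two terms of the second. This gives

$$
\|\Theta^kT\|\le C_kL^k,\qquad \|\Theta^{-k}(\Pi-1_S)\|\le C_kL^{-k},\qquad P\le C(1+\Theta/L)^{-4}. \tag{S.2}
$$

The last bound uses $P=(1_S\Pi)(1_S\Pi)^*$. Since $\theta_k\asymp\sqrt k$, it follows that

$$
\|T\|_{HS}\le CL,\qquad \|\Theta T\|_{\rm tr}\le CL^3,\qquad \mathrm{tr}\,P\le CL^2,\qquad \mathrm{tr}(\Theta^{-2}P)\le CL. \tag{S.3}
$$

For $r\in S$ and $b\in\mathbb R^3$, put $G(r,b)=\sup_w|b\cdot\nabla u_w(r)|^2/\|w\|_F^2$.

**Lemma 2** *For large $L$, $G(r,b)\ge cL^2|b|^2$ uniformly in $r$ and $b$. If $W>0$, then $G(r,r\times\eta)\le CL^2|r\times\eta|^2$.*

*Proof.* Take $|b|=1$. The angular mean of $|b\cdot\zeta|^2/|\xi|^2$ is at least $1/2$. By (F3), for large $\tau\le L$ there is a unit vector $f\in\mathrm{span}\{\varphi_k:\theta_k\le\tau\}$ in $L^2(S)$ with $|b\cdot\mathcal Gf(r)|\ge c\tau$.

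Write $\Pi(f,0)=(Aw,\sqrt\lambda w)$. Then $\|w\|_F\le C\|w\|_A\le C$. By (S.2), $d=f-Aw$ satisfies $\|d\|\le C(\tau/L)^4$ and $\|d\|_2\le CL^2$. So (F4) gives $\sup|\mathcal Gd|\le C\tau^2/L$, and

$$|b\cdot\nabla u_w(r)|\ge c\tau-C\tau^2/L .$$

Taking $\tau$ to be a small fixed multiple of $L$ proves the lower bound.

The components of $\mathbf E=y\times\nabla u_w$ are harmonic near $\bar D$ and bounded there by $C\|w\|$. If $W>0$, then $\|\mathbf E\|\le C\|Fw\|$ on $S$. Lemma 1(a) and (F4) give $|\mathbf E(r)|\le CL\|w\|_F$. We may take $\eta\perp r$, and $(r\times\eta)\cdot\nabla u_w(r)=-\eta\cdot\mathbf E(r)$. The upper bound follows. ∎

### S3 The localization estimate

**Lemma 3** *For $i=1,2,3$ and every $\epsilon>0$, $\ \|[y_i,\Pi]\|_{HS}^2\le C_\epsilon L^{1+\epsilon}$.*

*Proof. Step 1: symmetries of the graph.* Let $X$ be one of the seven vector fields $\partial_i$, $(y\times\nabla)_i$ and $y\cdot\nabla$. Each preserves harmonicity and decay at infinity.

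For smooth $w$, the function $Xu_w$ is harmonic in $\mathbb R^3\setminus\bar\Omega$ and smooth up to $\Gamma$. By (F1) and uniqueness for the Dirichlet problem, it equals $u_{N_\Gamma w}$ there, for an operator $N_\Gamma$ of order $1$. Using the Dirichlet-to-Neumann map of $D$, we also have $\Theta(Xu_w|_S)=N_SAw$, for an operator $N_S$ of order $1$. Thus $N_SA=AN_\Gamma$. The operator $N=N_S\oplus N_\Gamma$ therefore satisfies

$$N\Pi=\Pi N\Pi$$

on smooth functions. Conjugation by an elliptic scalar operator does not change a symbol. So, on both surfaces, the seven operators $N$ have the symbols $\zeta_i$, $(y\times\zeta)_i$ and $y\cdot\zeta$. Here $\nu$ points out of $D$ on $S$ and into $\Omega$ on $\Gamma$.

*Step 2: a trace identity.* The argument is familiar from the theory of hyponormal operators; compare Berger and Shaw (1973). Since $N$ commutes with $1_\Gamma$, the operator

$$Y=[\Pi,N]=[T,N]=\Pi N(1-\Pi)$$

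is smoothing. Each product below has a smoothing factor, so the trace is cyclic. As $Y=\Pi Y(1-\Pi)$,

$$
\mathrm{tr}(T[N,N^*])=\mathrm{tr}(YN^*)=\mathrm{tr}\{Y(1-\Pi)N^*\Pi\}=\|Y\|_{HS}^2 .
$$

The symbol of $N$ is scalar, so $[N,N^*]$ has order $1$. By (S.3),

$$
\|[N^*,\Pi]\|_{HS}^2=\|[N,\Pi]\|_{HS}^2\le C\|\Theta T\|_{\rm tr}\le CL^3. \tag{S.4}
$$

*Step 3: recovering position.* Let $H=1+\sum N^*N$, where the sum is over the three translations. This operator is positive and elliptic of order $2$, with symbol $|\zeta|^2=2|\xi|^2$. The triple product formula gives

$$
y\,|\zeta|^2=\bar\zeta\times(y\times\zeta)+\overline{(y\cdot\zeta)}\,\zeta .
$$

Hence $y_iH$ is a sum of terms $\pm N^*N'$, with $N$ and $N'$ among the seven operators, plus a block diagonal operator $R$ of order $1$.

Put $Z=[y_i,\Pi]$, so that $ZH=[y_iH,\Pi]-y_i[H,\Pi]$. Expand the right side using

$$[N^*N',\Pi]=N^*[N',\Pi]+[N^*,\Pi]N',\qquad [R,\Pi]=RT-TR .$$

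By (S.3) and (S.4), every term is a product, in one order or the other, of an operator of order $1$ and an operator of Hilbert–Schmidt norm $O(L^{3/2})$. Therefore

$$
ZH=H^{1/2}Y_1+Y_2H^{1/2},\qquad \|Y_1\|_{HS}+\|Y_2\|_{HS}\le CL^{3/2}.
$$

Work in an eigenbasis of $H$, with eigenvalues $\mu_1^2\le\mu_2^2\le\cdots$. For $j\le k$ we get $\mu_k|Z_{jk}|\le|(Y_1)_{jk}|+|(Y_2)_{jk}|$. Also $|Z_{jk}|=|Z_{kj}|$, because $Z^*=-Z$. So the entries with $\max(\mu_j,\mu_k)>\tau$ contribute at most $CL^3/\tau^2$ to $\|Z\|_{HS}^2$.

Let $\chi$ be the projection onto the eigenvectors with $\mu_k\le\tau$. Its rank is $O(\tau^2)$. Since $Z=[y_i,\Pi-1_S]$, (S.2) gives, for every integer $K\geq1$,

$$\|\chi Z\chi\|_{HS}\le C\|(\Pi-1_S)\chi\|_{HS}\le C_K\,\tau(\tau/L)^K .$$

Take $\tau=L^{1-\epsilon/2}$ and $K$ large. ∎

For a trace class operator $0\le P'\le1$ on scalar or vector functions on $S$, define

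$$
Q(P')=\mathrm{tr}(P'-P'^2)+\sum_{i=1}^3\|[y_i,P']\|_{HS}^2 .
$$

We have $\mathrm{tr}(P-P^2)=\iint_{S\times\Gamma}|T(y,a)|^2\,dy\,da$, and $|y-a|$ is bounded below on $S\times\Gamma$. Lemma 3 therefore gives

$$Q(P)\le C_\epsilon L^{1+\epsilon}. \tag{S.5}$$

### S4 Inserting the source covariance

**Lemma 4** *Under (A2), $Q(P_F)=o(L^2)$. If $W>0$, then $Q(P_F)\le C_\epsilon L^{1+\epsilon}$.*

*Proof.* For $\phi\in\{1,y_1,y_2,y_3\}$, put

$$
\mathcal E_\phi(P')=\mathrm{tr}\{\phi(1-P')\phi P'\}=\mathrm{tr}\{\phi(P'-P'^2)\phi\}+\tfrac12\|[\phi,P']\|_{HS}^2 .
$$

Then $Q\asymp\sum_\phi\mathcal E_\phi$. The formula $\langle f,(1-P)f\rangle=\min_w(\|f-Aw\|^2+\lambda\|w\|^2)$ and its analogue for $F$ give

$$B^*(1-P_F)B\le C(1-P).$$

Suppose that $\|w\|_A^2\le\kappa\|w\|_F^2$ on a closed subspace $V$ of codimension $k$. Take a $\|\cdot\|_F$-orthonormal basis $(e_j)$ adapted to $V$. Then $P_F=\sum_jFe_j\otimes Fe_j$, with $\|Fe_j\|\le1$. Moreover,

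$$
\sum_{e_j\in V}|\langle f,Ae_j\rangle|^2=\sup_{w\in V}\frac{|\langle f,Aw\rangle|^2}{\|w\|_F^2}\le\kappa\langle f,Pf\rangle .
$$

Thus $P_F\le\kappa BPB^*+R$, where $R\ge0$ and $\mathrm{tr}\,R\le k$. Next, $\phi B=B\phi+\mathsf m[\phi,\mathcal G]$, and $[\phi,\mathcal G]$ has order $-1$. With (S.3) and (S.5) this yields

$$
\begin{aligned}
\mathcal E_\phi(P_F)&\le\kappa\|(1-P_F)^{1/2}\phi BP^{1/2}\|_{HS}^2+Ck\\
&\le C\kappa\{\mathcal E_\phi(P)+L\}+Ck\le C_\epsilon\kappa L^{1+\epsilon}+Ck .
\end{aligned} \tag{S.6}
$$

It remains to choose $V$.

*The case $W>0$.* If $y\ne0$ is real and $y\times\zeta=0$, then $\zeta$ is a complex multiple of $y$. As $\zeta\cdot\zeta=0$, this forces $\zeta=0$. So $y\times\mathcal G$ has injective symbol, and $B$ is bounded below on a subspace of finite codimension. We can therefore take $\kappa$ and $k$ independent of $L$.

*The general case.* The function $\beta=\mathsf m\zeta/|\xi|$ is nonzero almost everywhere on the cosphere bundle. Indeed, a nonzero real row of $\mathsf m(y)$ annihilates $\zeta$ for at most two directions $\xi$. For $t>0$ let $Z_t=t(B^*B+t)^{-1}$. We claim that

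$$
\limsup_{L\to\infty}L^{-2}\|Z_tP^{1/2}\|_{HS}^2\le C\int_{|\xi|=1}\frac{t^2}{(|\beta|^2+t)^2}. \tag{S.7}
$$

If $\mathsf m$ is smooth, then $Z_t$ has order $0$ and symbol $t/(|\beta|^2+t)$. The claim follows from the last bound in (S.2), from (F3) and from summation by parts. It extends to continuous $\mathsf m$ by uniform approximation, since $Z_t$ is norm continuous in $\mathsf m$ and $\|P^{1/2}\|_{HS}\le CL$.

Given $\delta>0$, use dominated convergence to choose $t$ so that the right side of (S.7) is below $\delta$. The map $w\mapsto Z_tAw$, with the norm $\|\cdot\|_A$ on its domain, has Hilbert–Schmidt norm $\|Z_tP^{1/2}\|_{HS}$. For large $L$, its norm is therefore at most $1/2$ on a subspace $V$ of codimension at most $4\delta L^2$. Since $f=Z_tf+(B^*B+t)^{-1}B^*Bf$, for $w\in V$ we have

$$
\|Aw\|\le\tfrac12\|w\|_A+t^{-1/2}\|Fw\| .
$$

This gives a $\kappa$ that depends on $\delta$ but not on $L$. By (S.6), $\limsup Q(P_F)/L^2\le C\delta$. Let $\delta\to0$. ∎

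### S5 Finitely many sensors

For $f\in H^{-2}(S)$, put $A_n^*f=n^{-1/2}\big(v_f(a_i)/|a_i|\big)_{i\le n}$. Let $F_n=BA_n$ and $P_n=F_n(F_n^*F_n+\lambda)^{-1}F_n^*$. Then

$$(F_nw)(y)=n^{-1/2}W(y)^{1/2}l(y)^\top w,\qquad \mathbf C=n(F_n^*F_n+\lambda).$$

The next lemma is a leverage score sampling argument, of the kind used by Bach (2017).

**Lemma 5** *Let $\epsilon_n=n^{-1/5}$. Almost surely, for large $n$ and uniformly in $r\in S$ and $\eta$,*

$$
G_n(r,\eta)=\{1+O(\epsilon_n)\}\,G(r,r\times\eta).
$$

*This remains true if, on both sides, $\lambda$ is replaced by any $\lambda'\in[\lambda/e,e\lambda]$. Moreover, $\|P_n-P_F\|=O(\epsilon_n)$ and $Q(P_n)=Q(P_F)+o(1)$.*

*Proof.* Give $H^{-2}(S)$ the squared Hilbert norm $\|A^*f\|^2+\lambda^2\|f\|_{-2}^2$. By Lemma 1(a) and (F4), the functional $f\mapsto v_f(a)/|a|$ has a representer $k_a$ of norm at most $CL$, uniformly in $a\in\Gamma$.

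The operators $k_{a_i}\otimes k_{a_i}$ are independent and identically distributed, with Hilbert–Schmidt norms at most $CL^2$. So the Hilbert–Schmidt norm of their centred average has fourth moment $O(L^8/n^2)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$
\big|\,\|A_n^*f\|^2-\|A^*f\|^2\big|\le\epsilon_n(\|A^*f\|^2+\lambda^2\|f\|_{-2}^2)\quad\text{for all }f. \tag{S.8}
$$

Let $b=r\times\eta$, and let $\delta_{r,b}$ be the functional $f\mapsto b\cdot\mathcal Gf(r)$. Then $\|\delta_{r,b}\|_{-2}\le C|b|$ and $l(r)\eta=\sqrt n\,A_n^*\delta_{r,b}$. Ridge duality gives

$$
G_n(r,\eta)=\min_h\big\{\|h\|^2+\lambda^{-1}\|A_n^*(\delta_{r,b}-B^*h)\|^2\big\}.
$$

The same formula with $A^*$ in place of $A_n^*$ gives $G(r,b)$. By (S.8), the two objectives differ by at most $C\epsilon_n$ times the sum of the second objective and $\lambda|b|^2$. The lower bound of Lemma 2 then proves the first claim. The argument is unchanged for $\lambda'$.

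Integrating the first claim over the diagonal of the kernel gives $\mathrm{tr}\,P_n=\{1+O(\epsilon_n)\}\mathrm{tr}\,P_F$. Also $\mathrm{tr}\,P_F\le CL^2$, because $F^*F\le CA^*A$. By (S.8), the quadratic forms $F_nF_n^*+\lambda$ and $FF^*+\lambda$ agree up to a factor $1+O(\epsilon_n)$. Since $1-P_F=\lambda(FF^*+\lambda)^{-1}$, and likewise for $P_n$, we get $\|P_n-P_F\|=O(\epsilon_n)$. Hence

$$\|P_n-P_F\|_{HS}^2\le\|P_n-P_F\|(\mathrm{tr}\,P_n+\mathrm{tr}\,P_F)=O(\epsilon_nL^2).$$

It follows that $Q(P_n)-Q(P_F)=O(\epsilon_n^{1/2}L^2)=o(1)$. ∎

### S6 Proofs of the results

*Proof of Proposition 1.* Combine Lemmas 2 and 5. ∎

*Proof of Theorem 1.* The operator $P_n$ has kernel

$$P_n(y,r)=W(y)^{1/2}l(y)^\top\mathbf C^{-1}l(r)W(r)^{1/2}.$$

Let $s(r)$ be the least nonzero singular value of $\mathsf m(r)$. For $\eta\in\mathcal O(r)$ we can write $r\times\eta=r\times W(r)^{1/2}e$ with $|e|\le|r\times\eta|/s(r)$. Then $\mathbf x=l(r)W(r)^{1/2}e$, and so

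$$
\pi_{r,\eta}(dy)=\frac{|P_n(y,r)e|^2}{G_n}\,dy,\qquad 1-\pi_{r,\eta}(S)=\frac{e^\top(P_n-P_n^2)(r,r)\,e}{G_n}.
$$

By (2.2) and Proposition 1, $\mathrm{Lk}_n(r)\le Cq_n(r)/\{s(r)L\}^2$, where

$$
q_n(r)=\mathrm{tr}\{(P_n-P_n^2)(r,r)\}+\int_S|y-r|^2\,\|P_n(y,r)\|_{HS}^2\,dy .
$$

Note that $\int_Sq_n=Q(P_n)$. Since $\mathrm{Lk}_n$ is bounded, for every $\delta>0$,

$$
\int_S\mathrm{Lk}_n\le C\,\mathrm{area}\{r:s(r)<\delta\}+\frac{C\,Q(P_n)}{\delta^2L^2}.
$$

Apply Lemmas 4 and 5, and then let $\delta\to0$. If $W>0$, then $s$ is bounded below and the first term vanishes for a fixed $\delta$. ∎

*Proof of Proposition 2.* Fix $r$ and $\eta$. Let $\psi_n(t)$ and $\psi(t)$ be the logarithms of $G_n$ and $G$ when $\lambda$ is replaced by $e^{-t}$. Put $L_n=\log(n/\sigma_0^2)$. Differentiation gives $\psi_n'(L_n)=\sigma_0^2/\mathrm{SAM}_n$.

Both functions have the form $\log\sum_jc_j/(\kappa_j+e^{-t})$ with $c_j,\kappa_j\ge0$. So their first derivatives lie in $[0,1]$ and their second derivatives in $[-2,2]$. By Lemma 5 they differ by $O(\epsilon_n)$ on $[L_n-1,L_n+1]$. Hence $\psi_n'(L_n)=\psi'(L_n)+O(\epsilon_n^{1/2})$.

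Now $\sum_n\epsilon_n^{1/2}/n<\infty$ and $L_{n+1}-L_n=1/n+O(n^{-2})$. The sum in the proposition therefore equals $\psi(L_{n_1})-\psi(L_{n_0})+O(1)$. By Lemma 2, this is $2\log\log n_1+O(1)$. All the bounds are uniform in $r$ and $\eta$. ∎

*Proof of Proposition 3.* The idea is that of the range test of Kirsch (1998). Let $\mathcal H$ be the closure of the range of $B$; it does not involve the sensors. Let $u$ be the harmonic extension of $\Theta^{-1}f$ to $D$. The field $y\times\nabla u$ is harmonic in $D$, so $W>0$ gives

$$|(r\times\eta)\cdot\nabla u(r)|\le C\|Bf\| .$$

Hence $(r\times\eta)\cdot\nabla u(r)=\langle k,Bf\rangle$ for a unique $k\in\mathcal H$. Linear functions $u$ show that $k\ne0$.

Taking $u=|a_i-\cdot|^{-1}$ gives $\mathbf x=\sqrt n\,F_n^*k$. Therefore

$$\pi_{r,\eta}(dy)=\frac{|(P_nk)(y)|^2}{\langle k,P_nk\rangle}\,dy .$$

As $A$ has dense range, the range of $F$ is dense in $\mathcal H$, and $P_Fk\to k$. By Lemma 5, $P_nk\to k$ in $L^2$. The limit measure is $|k(y)|^2dy/\|k\|^2$. ∎

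*Proof of Theorem 2.* By (2.2),

$$
|\rho^B_\ell(r,\eta)-\rho_\ell(r)|\le\frac{\sigma_0^2}{\mathrm{SAM}_n}+\int_S|\rho_\ell(y)-\rho_\ell(r)|\,\pi_{r,\eta}(dy).
$$

By uniform continuity, the right side is at most $\delta+C_\delta\mathrm{Lk}_n(r)$ for every $\delta>0$. If $\rho_\ell$ is Lipschitz, it is at most $C\,\mathrm{Lk}_n(r)^{1/2}$. Theorem 1 and Jensen's inequality now give both assertions with $\rho^B_\ell$ in place of $\hat\rho_\ell$.

For the sampling error, condition on the sensors. Let $\mathbf v$ satisfy $\mathbf v^\top\mathbf C\mathbf v=1$. By (2.1) and (A3), the Gaussian series $\mathbf v^\top\mathbf Y(t)$ has a spectral density bounded uniformly in $\mathbf v$ and $n$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for $0<t\le1$,

$$
\Pr\big[\,|\mathbf v^\top\{\hat{\mathbf C}(\ell)-\mathbf C(\ell)\}\mathbf v|>t+C/J\,\big]\le2e^{-cJt^2}.
$$

Take a union bound over a $1/4$-net of at most $9^n$ such vectors. It shows that, for $0\le\ell\le J_0$, the symmetric part of $\mathbf C^{-1/2}\{\hat{\mathbf C}(\ell)-\mathbf C(\ell)\}\mathbf C^{-1/2}$ has norm $O_p(\sqrt{n/J})$.

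Write $\hat\rho_\ell$ in terms of the matrices $\mathbf C^{-1/2}\hat{\mathbf C}(\ell)\mathbf C^{-1/2}$ and the vector $\mathbf C^{-1/2}\mathbf x$. This gives $\hat\rho_\ell=\rho^B_\ell+O_p(\sqrt{n/J})$ uniformly in $\mathbf x\ne0$. Squaring and summing over $\ell\le J_0$ completes the proof. ∎
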